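\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\wb}{\overline{w}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

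\title{Sharp High-Confidence Rates for the Relaxed Stochastic Proximal Gradient Algorithm on Strongly Convex Problems with Bounded Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic proximal gradient algorithm with relaxation when the objective is strongly convex, its domain is bounded, and the gradient noise has a bounded moment of some finite order $q\ge2$. At confidence $1-n^{-K}$, with $K>q$ fixed, the best worst-case squared distance to the minimizer after $n$ iterations is of order $n^{-2/3}$, against $1/n$ in expectation. The lower bound holds for all deterministic step-sizes, relaxation parameters and averaging weights. The last iterate attains it, without clipping, for vanishing relaxation parameters tuned to $K$ and to the constants of the problem. If the objective is Lipschitz on its domain and the horizon is known, the objective gap also has the optimal order $n^{-2/3}$. Without relaxation, no deterministic step-sizes or averaging weights guarantee a gap of smaller order than $n^{-1/2}$ at this confidence. We also find the optimal rate in $L^p$ for every $p\ge 2q-2$.
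\end{abstract}

\section{Introduction}

The stochastic proximal gradient (SPG) algorithm of Rosasco, Villa and V\~u \cite{RVV} minimizes the sum $T=L+R$ of a smooth and a nonsmooth convex function from noisy gradients of $L$. It computes a proximal gradient step with step-size $\gamma_k$, and then moves a fraction $\lambda_k$ of the way towards the resulting point. It differs from the earlier FOBOS method \cite{DS} by this relaxation and by the absence of averaging.

For strongly convex problems, \cite{RVV} proves a mean square error of order $1/n$. That paper suggests that relaxation may speed up the method, although its bound is best when $\lambda_k\equiv1$, and it asks for bounds in high probability. We show that these two points are connected. On a bounded domain, relaxation gives the last iterate exponentially small failure probabilities, even if the noise has only a finite variance. The price is a slower rate, and no deterministic tuning or averaging avoids it.

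\subsection{Contribution and Previous Work}

Let $T$ be strongly convex with bounded domain and minimizer $\wb$, and let the noise have a bounded moment of order $q\in[2,+\infty[$. Fix $K>q$. Table~\ref{tab} shows the smallest worst-case error that an output $\wh$ can guarantee with probability $1-n^{-K}$ after $n$ iterations.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
Relaxation & Output & $\|\wh-\wb\|^2$ & $T(\wh)-T(\wb)$\\
\midrule
none & last iterate & $\Omega(1)$ & $\Omega(1)$\\
none & best weighted average & $\Omega(n^{-2/3})$ & $\Omega(n^{-1/2})$\\
best choice & last iterate & $\Theta(n^{-2/3})$ & $\Theta(n^{-2/3})$\\
best choice & best weighted average & $\Theta(n^{-2/3})$ & $\Theta(n^{-2/3})$\\
\bottomrule
\end{tabular}
\caption{All parameters are deterministic and may depend on $n$, $K$ and the constants of the problem. In the last column, $T$ is also assumed Lipschitz on its domain.}
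\label{tab}
\end{table}

The exponent $2/3$ does not depend on $q$, so no finite number of moments restores the rate $1/n$ at all polynomial confidence levels. For objective values, relaxation achieves a rate that averaging alone cannot reach. Corollary~\ref{c:main} gives the dependence of the iteration complexity on the constants of the problem and on the confidence, for small errors and small failure probabilities. Theorem~\ref{t:mom} shows that the best rate in $L^p$ is $n^{-(p-1)/(3p-2q)}$ when $p\ge2q-2$.

For bounded noise, averaged projected stochastic gradient descent attains $O(\log(1/\delta)/n)$ with probability $1-\delta$ \cite{HLR}. Under a variance bound, this rate is reached up to logarithms by methods that truncate the gradients \cite{NNTJ,Gor} or combine several runs in a robust way \cite{DDXZ}. Our lower bound shows that SPG needs some modification to reach it.

The closest negative results concern the unrelaxed method. For unconstrained problems, a polynomial dependence on $1/\delta$ is proved for constant step-sizes in \cite[Theorem 2.1]{Sad}, for an averaged recursion in \cite{Suv}, and for fixed linear combinations of gradients with infinite variance in \cite[Theorem 3.3]{FHL}. The last paper discusses why its argument does not directly extend to bounded domains. On a bounded domain, \cite[Appendix A]{Liu} gives an obstruction for the last iterate with step-sizes proportional to $k^{-1/2}$, and leaves other step-sizes and averaging open. To our knowledge, neither the lower nor the upper bounds of order $n^{-2/3}$ were known.

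Several ingredients come from earlier work. That a projection limits the effect of an extreme gradient is noted, for instance, in \cite[Appendix B.2]{LLRW}. Laws with rare large values are standard in lower bounds for the empirical mean \cite{Cat}. For objective values we use a Moreau envelope with decreasing parameter as a potential. Condat and Richt\'arik \cite{CR}, building on work of Grimmer and Shen, used this potential to bound the unrelaxed method in expectation. They also stress that the proximity operator turns centered noise into a bias, an effect that our lower bound exploits.

Section~\ref{s:set} describes the setting and the hard examples. The results are stated in Section~\ref{s:main} and proved in Section~\ref{s:proofs}. Two one-step estimates are proved in Appendix~\ref{s:app}.

\paragraph{Notation and basic definitions.}
We work in a real separable Hilbert space $\HH$, and $\Gamma_0(\HH)$ is the set of proper lower semicontinuous convex functions on it. For $f\in\Gamma_0(\HH)$ and $s>0$, the Moreau envelope of $f$ is
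\[
f_s(w)=\min_{z\in\HH}\Big\{f(z)+\frac{\|w-z\|^2}{2s}\Big\},
\]
and $\prox_{sf}(w)$ is the point where the minimum is attained. For the indicator function $\iota_C$ of a nonempty closed convex set $C$, this point is the projection of $w$ onto $C$.

\section{Problem setting and examples}\label{s:set}

\subsection{Problem}

Fix constants $0<\mu\le\beta$, $D>0$, $\sigma>0$ and $q\in[2,+\infty[$.

\begin{problem}\label{prob}
Minimize $T=L+R$, where $L\colon\HH\to\RR$ is convex with $\beta$-Lipschitz gradient, $R\in\Gamma_0(\HH)$ has a domain of diameter at most $D$, and $T$ is $\mu$-strongly convex. The minimizer is denoted by $\wb$.
\end{problem}

\begin{algo}[SPG \cite{RVV}]\label{algo}
Given $w_1\in\dom R$, step-sizes $\gamma_k>0$, relaxation parameters $\lambda_k\in[0,1]$ and random vectors $G_k$, set
\[
(\forall k\ge1)\qquad y_k=\prox_{\gamma_kR}(w_k-\gamma_kG_k),\qquad w_{k+1}=(1-\lambda_k)w_k+\lambda_ky_k .
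\]
\end{algo}

\begin{condition}\label{cond}
The sequence $(w_k)$ is adapted to a filtration $(\mathcal F_k)$. With $\E_k=\E[\,\cdot\,|\mathcal F_k]$, the noise $\xi_k=G_k-\nabla L(w_k)$ satisfies
\[
\E_k\xi_k=0\quad\text{and}\quad\E_k\|\xi_k\|^q\le\sigma^q\qquad\text{almost surely.}
\]
\end{condition}

All the points $w_k$ and $y_k$ belong to $\dom R$, where $\nabla L$ is bounded. Hence conditions (A1) and (A2) of \cite{RVV}, with bounded $(\alpha_n)$, imply Condition~\ref{cond} with $q=2$ and a suitable $\sigma$.

\begin{definition}
An \emph{instance} is a choice of $\HH$, $L$, $R$, $w_1$ and the noise as above. An \emph{$n$-step scheme} consists of deterministic parameters $(\gamma_k,\lambda_k)_{k\le n}$ and an output $\wh$, which is a convex combination of $w_1,\dots,w_{n+1},y_1,\dots,y_n$ with deterministic weights.
\end{definition}

A scheme may depend on $n,\mu,\beta,D,\sigma,q$ and on the desired accuracy and confidence. Its step-sizes need not be monotone or small.

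\subsection{Special cases}

The lower bounds use the following instances, written for $\mu=D=1$. In both, the vectors $\xi_k$ are i.i.d.\ and $\wb=0$.

\begin{example}[A thin triangle with bounded noise]\label{ex:tri}
Let $0<a\le\min\{\sigma,1/2\}$ and $\kappa=a/\sigma$. Take $\HH=\RR^2$, $L=\|\cdot\|^2/2$, $w_1=0$ and $R=\iota_\Delta$, where
\[
\Delta=\{(u,v)\mid 0\le u\le a,\ |v|\le\kappa u\}.
\]
The noise equals $(0,\sigma)$ or $(0,-\sigma)$ with equal probabilities. It has no horizontal component, but projecting onto either slanted side of $\Delta$ pushes the iterate to the right.
\end{example}

\begin{example}[A segment with rare outliers]\label{ex:seg}
Let $A\ge\sigma$. Take $\HH=\RR$, $L(w)=w^2/2$, $w_1=0$ and $R=\iota_{[0,1]}$. The noise takes each of the values $A$ and $-A$ with probability
\[
\pi_A=\tfrac12(\sigma/A)^q ,
\]
and is zero otherwise.
\end{example}

\section{Main results and discussion}\label{s:main}

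\subsection{Convergence of the iterates in high probability}

\begin{theorem}[Lower bound]\label{t:low}
Let $n\ge1$ and $0<\varepsilon\le\min\{D/512,\ \sigma/(256\mu),\ \mu D^2/\sigma\}$. For every $n$-step scheme there is an instance such that
\[
\PP\big(\|\wh-\wb\|>\varepsilon\big)\ge\Big(\frac{\varepsilon}{D}\Big)^{(3q-4)J},
\qquad\text{where}\quad
J=\Big\lceil 2^{30}\,\frac{\mu^2n\varepsilon^3}{\sigma^2D}\Big\rceil .
\]
In this instance $\dim\HH\le2$, $L=\mu\|\cdot\|^2/2$, $R$ is the indicator function of a segment or a triangle containing $0$, and the noise is i.i.d.
\end{theorem}

To match this bound, fix $m\ge1$ and put
\[
r_*=\min\Big\{\frac D8,\frac{\sigma}{\sqrt{2\mu\beta}}\Big\},\qquad k_0=\frac{m\sigma^2D}{\mu^2r_*^3}.
\]
For $k\ge1$, define
\begin{equation}\label{e:sched}
r_k=\Big(\frac{m\sigma^2D}{\mu^2(k+k_0)}\Big)^{1/3},\qquad
\gamma_k=\frac{\mu r_k^2}{\sigma^2},\qquad
\lambda_k=\frac{4r_k}{mD}.
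\end{equation}
Since $r_k\le r_*$, we have $\gamma_k\le1/(2\beta)$ and $\lambda_k\le1/2$.

\begin{theorem}[Upper bound]\label{t:up}
Run SPG with the parameters \eqref{e:sched}. For every instance and every $n\ge1$ such that $r_n^2\le r_*^3/D$,
\[
\PP\big(\|w_{n+1}-\wb\|>22\,r_n\big)\le (r_n/D)^{3m}.
\]
\end{theorem}

Here $\gamma_k$ is of order $k^{-2/3}$ and $\lambda_k$ is of order $k^{-1/3}$, and neither depends on the horizon. They satisfy the conditions $\sum\lambda_k\gamma_k=+\infty$ and $\sum\lambda_k\gamma_k^2<+\infty$ used in \cite{RVV} for almost sure convergence. They fall outside the rate theorem of \cite{RVV}, which requires $\inf_k\lambda_k>0$.

\begin{corollary}\label{c:main}
Let $n(\varepsilon,\delta)$ be the least $n$ for which some $n$-step scheme satisfies $\PP(\|\wh-\wb\|>\varepsilon)\le\delta$ on all instances. There is $\varepsilon_0>0$, depending only on $\mu,\beta,D,\sigma$, such that for $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le(\varepsilon/D)^{6q-8}$,
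\[
n(\varepsilon,\delta)=\Theta\Big(\frac{\sigma^2D}{\mu^2\varepsilon^3}\cdot\frac{\log(1/\delta)}{\log(D/\varepsilon)}\Big).
\]
The implied constants depend only on $q$, and the last iterate attains the upper bound.
\end{corollary}

The power $\varepsilon^{-3}$ has a simple informal explanation. The proximity operator can create a bias of size $\sigma\sqrt{\gamma/\mu}$. A single outlier can move the iterate by about $\lambda D$, and no further. Forgetting the starting point requires $\mu\lambda\gamma n\gtrsim1$. Keeping the first two quantities below $\varepsilon$ then forces $n\gtrsim\sigma^2D/(\mu^2\varepsilon^3)$. Theorem~\ref{t:low} shows that averaging and irregular parameter sequences do not escape this constraint.

\subsection{Objective values and the role of relaxation}

If $T$ is Lipschitz on its domain, Theorem~\ref{t:up} directly gives only a gap of order $n^{-1/3}$. A final phase improves it to $n^{-2/3}$. After $n$ iterations with \eqref{e:sched}, set $s_{n+1}=1$ and continue with
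\begin{equation}\label{e:cool}
\gamma_k=\gamma_ns_k^{1/4},\qquad\lambda_k=\lambda_ns_k^{1/2},\qquad s_{k+1}=s_k-\mu\lambda_k\gamma_k\qquad(k\ge n+1),
\end{equation}
as long as $2\mu\gamma_k\le s_k$. Let $N$ be the index of the last iteration performed.

\begin{theorem}\label{t:val}
Let $n\ge1$ satisfy $r_n^2\le r_*^3/D$. Then $N\le3n$. For every instance in which $T$ is $\Lambda$-Lipschitz on $\dom R$, with probability at least $1-2(r_n/D)^{3m}$,
\[
T(w_{N+1})-T(\wb)\le784\,\mu r_n^2+\frac{2\Lambda^2}{\mu}\Big(\frac{\mu r_n}{\sigma}\Big)^{8/3}.
\]
\end{theorem}

The two terms are of order $n^{-2/3}$ and $n^{-8/9}$. The next theorem shows that relaxation is essential for this rate.

\begin{theorem}\label{t:unrel}
Let $n\ge\max\{16\sigma^2/(\mu D)^2,(\mu D)^2/\sigma^2\}$ and $\delta_n=\frac14\big(\sigma/(9\mu Dn)\big)^q$. Consider an $n$-step scheme with $\lambda_k\equiv1$.
\begin{enumerate}
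\item[(i)] For some instance, $T(\wh)-T(\wb)\ge2^{-17}\sigma D/\sqrt n$ with probability at least $\delta_n$.
\item[(ii)] If $\wh=w_{n+1}$, then for some instance $\|\wh-\wb\|\ge D/4$ with probability at least $\delta_n$.
\end{enumerate}
In these instances $\dim\HH\le2$, the noise is i.i.d., and $T$ is $2\mu D$-Lipschitz on $\dom R$.
\end{theorem}

The gap in (i) has the order of the classical rate for problems without strong convexity.

These results give Table~\ref{tab}, whose last column refers to any fixed $\Lambda\ge2\mu D$. For the upper bounds, take $m=K+1$, so that the failure probabilities are $O(n^{-K-1})$. In Theorem~\ref{t:val}, spend a third of the budget on the first phase and set $\lambda_k=0$ in any unused iterations. For the lower bounds of order $n^{-2/3}$, take $\varepsilon=2^{-10}(\sigma^2D/(\mu^2n))^{1/3}$ in Theorem~\ref{t:low}. Then $J=1$, and the failure probability is at least a constant times $n^{4/3-q}$, which exceeds $n^{-K}$ for large $n$. The remaining entries follow from Theorem~\ref{t:unrel}. Lower bounds pass from distances to gaps through $T(w)-T(\wb)\ge\mu\|w-\wb\|^2/2$.

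\subsection{Convergence of higher moments}

\begin{theorem}\label{t:mom}
Let $2q-2\le p<+\infty$ and $\theta=(p-1)/(3p-2q)\in\,]1/3,1/2]$. As $n\to+\infty$,
\[
\inf_{n\text{-step schemes}}\ \sup_{\text{instances}}\ \big(\E\|\wh-\wb\|^p\big)^{1/p}=\Theta(n^{-\theta}),
\]
with constants depending on $p,q,\mu,\beta,D,\sigma$. The last iterate attains this rate with $\gamma_k=(4/\mu)(k+k_1)^{-2\theta}$ and $\lambda_k=(k+k_1)^{2\theta-1}$, where $k_1>0$ is such that $\gamma_1\le1/(2\beta)$.
\end{theorem}

For $p=q=2$ this is the rate of \cite{RVV}, with $\lambda_k\equiv1$. When $q=2$, that rate therefore extends to no $p>2$. For example, the best bound on $\E\|\wh-\wb\|^4$ is of order $n^{-3/2}$.

\section{Proof of the Main Results}\label{s:proofs}

Replace $w$ by $w/D$, each $f\in\{L,R\}$ by $f(D\,\cdot)/(\mu D^2)$, $G_k$ by $G_k/(\mu D)$, and $\gamma_k$ by $\mu\gamma_k$. This preserves the form of Algorithm~\ref{algo} and turns $(\mu,D,\beta,\sigma,\Lambda)$ into $(1,1,\beta/\mu,\sigma/(\mu D),\Lambda/(\mu D))$. \emph{In this section and in the appendix we therefore assume $\mu=D=1\le\beta$.}

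\subsection{Lower bounds}

Fix an $n$-step scheme. In the instances below, the noise does not depend on the iterates. Each point entering $\wh$ is then the final iterate $w_{n+1}$ of a \emph{run} with the same starting point, step-sizes and noise, but with modified relaxation parameters. To obtain $w_j$, set $\lambda_k=0$ for $k\ge j$. To obtain $y_j$, set $\lambda_j=1$ and $\lambda_k=0$ for $k>j$. We write $\avg$ for the average over these runs with the weights of the scheme, so that $\wh=\avg[w_{n+1}]$.

For each run, put
\[
\bar\gamma_k=\min\{\gamma_k,1\},\qquad\eta_k=\lambda_k\bar\gamma_k,\qquad P_k=\prod_{i=k+1}^n(1-\eta_i).
\]
The influence on $\wh$ of the starting point and of iteration $k$ is measured by
\[
c_0=\avg\big[\one_{\{P_0\ge1/2\}}\big],\qquad c_k=\avg\big[\eta_k\one_{\{P_k\ge1/2\}}\big]\quad(1\le k\le n).
\]
Since $\eta_kP_k=P_k-P_{k-1}$, we have $\sum_{k=1}^n\eta_kP_k\le1$. If $P_0<1/2$ and $j$ is the first index with $P_j\ge1/2$, the same identity gives $\sum_{k\ge j}\eta_k\ge1-P_{j-1}>1/2$. Averaging over the runs,
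\begin{equation}\label{e:mass}
c_0+2\sum_{k=1}^nc_k\ge1 .
\end{equation}

\begin{lemma}\label{l:trans}
Let $\phi$ be a linear functional that is nonnegative on $\dom R$, and let $b_1,\dots,b_n\ge0$. Suppose that, for some law of the noise, not necessarily centered, every run satisfies
\[
\E\phi(y_k)\ge(1-\bar\gamma_k)^2\,\E\phi(w_k)+\bar\gamma_kb_k\qquad(1\le k\le n).
\]
Then $\E\phi(\wh)\ge\frac14\sum_{k=1}^nc_kb_k$.
\end{lemma}

\begin{proof}
By convexity, $1-\lambda_k+\lambda_k(1-\bar\gamma_k)^2\ge(1-\eta_k)^2$. Hence $\E\phi(w_{k+1})\ge(1-\eta_k)^2\E\phi(w_k)+\eta_kb_k$, and so $\E\phi(w_{n+1})\ge\sum_k\eta_kP_k^2b_k$. Now use $P_k^2\ge\frac14\one_{\{P_k\ge1/2\}}$ and average.
\end{proof}

The next proposition says that an accurate scheme must give a fixed share of the influence to small step-sizes.

\begin{proposition}\label{p:bias}
Let $0<a\le\min\{\sigma,1/2\}$ and $S=\{1\le k\le n\mid\gamma_k\le a^2/\sigma^2\}$. At least one of the following holds.
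\begin{enumerate}
\item[(a)] We have $\PP(\|\wh-\wb\|>a/256)\ge1/256$, either in Example~\ref{ex:tri}, or in the problem of Example~\ref{ex:seg} with $w_1=1$ and no noise.
\item[(b)] $\sum_{k\in S}c_k\ge1/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Suppose that (b) fails. By \eqref{e:mass}, either $c_0\ge1/2$ or $\sum_{k\ge1,\,k\notin S}c_k\ge1/8$. In the first case, use the noiseless instance. Each run ends at $P_0$, so $\wh\ge c_0/2\ge1/4$ and (a) holds.

In the second case, use Example~\ref{ex:tri}. Fix a run and an index $k$, and write $\gamma=\gamma_k$ and $w_k=(u,v)$. Then $y_k$ is the projection onto $\Delta$ of $((1-\gamma)u,\zeta)$, where $\zeta=(1-\gamma)v\pm\gamma\sigma$. The projection of this point onto the cone $\{|v|\le\kappa u\}$ has first coordinate
\[
U=\max\Big\{0,\ (1-\gamma)u,\ \frac{(1-\gamma)u+\kappa|\zeta|}{1+\kappa^2}\Big\}.
\]
If $U\le a$, the two projections coincide. Otherwise the constraint $u\le a$ is active at $y_k$. Thus the first coordinate of $y_k$ is $u'=\min\{a,U\}$.

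Let $\gamma\le1$. From $|\zeta|\le(1-\gamma)\kappa u+\gamma\sigma$ and $\kappa\sigma=a$ we get $U\le(1-\gamma)u+\gamma a\le a$. Therefore $u'=U\ge(1-\gamma)u$. Moreover $\E_k|\zeta|\ge\gamma\sigma$. If $\kappa^2<\gamma\le1$, then $1/(1+\kappa^2)\ge\max\{1-\gamma,1/2\}$, and so
\[
\E_ku'\ge\frac{(1-\gamma)u+\gamma a}{1+\kappa^2}\ge(1-\gamma)^2u+\frac{\gamma a}2 .
\]

Let $\gamma>1$. With conditional probability at least $1/2$ we have $|\zeta|\ge\gamma\sigma$. On that event, $(1-\gamma)u+\kappa|\zeta|\ge u+\gamma(a-u)\ge a$, so $u'\ge a/2$. Hence $\E_ku'\ge a/4$.

Lemma~\ref{l:trans} thus applies to the first coordinate, with $b_k=0$ for $k\in S$ and $b_k=a/4$ otherwise. The first coordinate $\widehat u$ of $\wh$ satisfies $\E\widehat u\ge a/128$. Since $\widehat u\le a$, it follows that $\PP(\widehat u>a/256)\ge1/256$.
\end{proof}

A small step-size lets a large outlier pass through the projection. We measure the joint effect of several outliers by a change of measure.

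\begin{proof}[Proof of Theorem~\ref{t:low}]
Apply Proposition~\ref{p:bias} with $a=256\varepsilon$. In case (a) the claim holds, because $1/256\ge\varepsilon\ge\varepsilon^{(3q-4)J}$. Assume (b), and use Example~\ref{ex:seg} with $A=\sigma^2/a^2\ge\max\{1,\sigma\}$. Note that $\gamma_kA\le1$ for $k\in S$. Put $\tau=a/A=a^3/\sigma^2\le1/2$. Then $J=\lceil64n\tau\rceil$ and
\[
\frac{\pi_A}{\tau}=\frac a2\Big(\frac{a^2}{\sigma}\Big)^{q-2}.
\]
Since $a\le\min\{\sigma,1/2\}$ and $\varepsilon\le1/\sigma$, we have $\varepsilon^3\le a^2/\sigma\le1$. Consequently
\begin{equation}\label{e:ratio}
\varepsilon^{3q-5}\le\pi_A/\tau\le1/2 .
\end{equation}
Let $\QQ$ be the law under which $\xi_k=-AB_k$, where the $B_k$ are independent Bernoulli variables with mean $\tau$. Write $|B|=\sum_{k=1}^nB_k$. Under $\QQ$, the point $y_k$ is the projection of $(1-\gamma_k)w_k+\gamma_kAB_k$ onto $[0,1]$. As $A\ge1$, for every $\gamma_k>0$ we have
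\begin{equation}\label{e:sand}
(1-\bar\gamma_k)w_k\le y_k\le(1-\bar\gamma_k)w_k+\bar\gamma_kAB_k .
\end{equation}

We first bound $\E_\QQ\wh$ from below. For $x,x'\in[0,1]$ we have $\min\{x+x',1\}\ge x+x'(1-x)$. For $k\in S$, this gives
\[
\E_\QQ[y_k\,|\,w_k]\ge(1-\gamma_k)w_k+\gamma_ka\big(1-(1-\gamma_k)w_k\big)\ge(1-\gamma_k)^2w_k+\gamma_ka .
\]
For $k\notin S$, use the left inequality in \eqref{e:sand}. Lemma~\ref{l:trans} and (b) yield $\E_\QQ\wh\ge a/32=8\varepsilon$.

Next we discard the outcomes with more than $J$ outliers. By \eqref{e:sand}, every run satisfies $w_{n+1}\le A\sum_k\eta_kP_kB_k$. By independence and Markov's inequality,
\[
\E_\QQ\big[B_k\one_{\{|B|>J\}}\big]=\tau\,\QQ\Big(\sum_{i\ne k}B_i\ge J\Big)\le\tau\,\frac{n\tau}J\le\frac\tau{64}.
\]
Hence $\E_\QQ[\wh\one_{\{|B|>J\}}]\le A\tau/64=4\varepsilon$, and therefore $\E_\QQ[\wh\one_{\{|B|\le J\}}]\ge4\varepsilon$. Since $\wh\le1$,
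\[
\QQ(\wh>\varepsilon,\ |B|\le J)\ge3\varepsilon .
\]

Finally, consider a noise sequence with $j\le J$ entries equal to $-A$ and all other entries zero. By \eqref{e:ratio}, its probability in Example~\ref{ex:seg} is
\[
\pi_A^j(1-2\pi_A)^{n-j}\ge(\pi_A/\tau)^J\,\tau^j(1-\tau)^{n-j}.
\]
Summing over those sequences for which $\wh>\varepsilon$ gives
\[
\PP(\wh>\varepsilon)\ge3\varepsilon\cdot\varepsilon^{(3q-5)J}\ge\varepsilon^{(3q-4)J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:unrel}]
In every run, the relaxation parameters now belong to $\{0,1\}$. Thus $c_k=\bar\gamma_kW_k$ for $k\ge1$, where $W_k\le1$ is the total weight of the runs with $\lambda_k=1$ and $P_k\ge1/2$.

Suppose that $c_k\ge1/(8n)$ for some $k\ge1$, so that $\gamma_k\ge1/(8n)$. Take Example~\ref{ex:seg} with $A=9n$, and replace $L$ by $(w+1/2)^2/2$. The minimizer is still $0$, and $T$ is $3/2$-Lipschitz on $[0,1]$. Since $2n\pi_A\le\sigma^2/(81n)\le1/2$, the event that $\xi_k=-A$ and $\xi_i=0$ for all other $i\le n$ has probability at least $\pi_A/2=\delta_n$.

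On this event, a run with $\lambda_k=1$ has $w_k=0$ and $w_{k+1}=1$. Afterwards it satisfies $w_{i+1}+\frac12\ge(1-\eta_i)(w_i+\frac12)$, so it ends at $w_{n+1}\ge\frac32P_k-\frac12$. All runs are nonnegative. Hence, with probability at least $\delta_n$,
\begin{equation}\label{e:one}
\wh\ge W_k/4\qquad\text{and}\qquad T(\wh)-T(\wb)\ge\wh/2\ge W_k/8 .
\end{equation}

(i): Apply Proposition~\ref{p:bias} with $a=(\sigma^2/n)^{1/4}$, which is admissible by the assumption on $n$. In case (a), the gap is at least $2^{-17}a^2$ with probability at least $1/256\ge\delta_n$. In case (b), some $k\in S$ has $c_k\ge1/(8n)$. For this $k$ we have $W_k\ge\sigma^2/(8na^2)=a^2/8$, and \eqref{e:one} gives a gap of at least $a^2/64$. The claim follows because $a^2=\sigma/\sqrt n$.

(ii): Only one run has positive weight, so $c_0,W_k\in\{0,1\}$. If $c_0=1$, the noiseless instance of Proposition~\ref{p:bias} gives $\wh=P_0\ge1/2$. Otherwise \eqref{e:mass} provides $k\ge1$ with $c_k\ge1/(2n)$. Then $W_k=1$, and \eqref{e:one} applies.
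\end{proof}

\subsection{Upper bounds}

We recall two martingale inequalities. Let $Z=\sum_kX_k$ be a finite sum, where $X_k$ is $\mathcal F_{k+1}$-measurable, $\E_kX_k=0$, $|X_k|\le b$ and $\sum_k\E_kX_k^2\le V$ for constants $b,V>0$. Freedman's inequality \cite[Theorem 1.6]{Fre} implies
\begin{equation}\label{e:free}
\PP(Z\ge x)\le\Big(\frac{eV}{bx}\Big)^{x/b}\qquad(x>0).
\end{equation}
Rosenthal's inequality \cite[Theorem 2.12]{HH} gives, for $p\ge2$ and a constant $C_p$ depending only on $p$,
\begin{equation}\label{e:ros}
\E|Z|^p\le C_p\Big(V^{p/2}+\sum_k\E|X_k|^p\Big).
\end{equation}

Write $h_k=\lambda_k\gamma_k$. The following two lemmas are proved in the appendix.

\begin{lemma}\label{l:drift}
Suppose that $\gamma_k\le1/(2\beta)$.
\begin{enumerate}
\item[(i)] $\E_k\|w_{k+1}-\wb\|^2\le(1-h_k/2)\|w_k-\wb\|^2+2h_k\gamma_k\sigma^2$.
\item[(ii)] If $\lambda_k\le1/2$ and $s\ge2\gamma_k$, then $\E_kT_{s-h_k}(w_{k+1})\le T_s(w_k)+h_k\gamma_k\sigma^2/(s-h_k)$.
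\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:fluct}
Let $\Psi\colon\HH\to\RR$ be $\ell$-Lipschitz, and let $M=\Psi(w_{k+1})-\E_k\Psi(w_{k+1})$. Then
\[
|M|\le\ell\lambda_k,\qquad\E_kM^2\le(\ell h_k\sigma)^2,\qquad\E_k|M|^q\le(2\ell h_k\sigma)^q .
\]
\end{lemma}

The contraction and the variance depend on the product $h_k$, whereas the largest possible jump depends on $\lambda_k$ alone. To use this, we work with square roots of the usual potentials, which have suitable Lipschitz constants.

\begin{proposition}\label{p:rec}
Let $t_0>0$, $t_k=k+t_0$, $g>0$ and $\theta\in\,]0,1/2]$. Suppose that, for all $k\ge1$, $\gamma_k=gt_k^{-2\theta}\le1/(2\beta)$ and $\lambda_k=4/(t_k\gamma_k)\le1$. Then, for every $n\ge1$,
\[
\|w_{n+1}-\wb\|\le(1+2\sigma\sqrt{\gamma_1})\frac{t_0}{t_n}+8\sigma\sqrt{\gamma_n}+\sum_{k=1}^nX_k ,
\]
where the $X_k$ are martingale differences such that
\[
|X_k|\le\lambda_n,\qquad\E_kX_k^2\le(4\sigma/t_n)^2,\qquad\E_k|X_k|^q\le(8\sigma/t_n)^q.
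\]
\end{proposition}

\begin{proof}
Put $\rho_k=2\sigma\sqrt{\gamma_k}$ and $\varphi_k=(\|w_k-\wb\|^2+\rho_k^2)^{1/2}$. As $\rho_{k+1}\le\rho_k$, Lemma~\ref{l:drift}(i) gives $\E_k\varphi_{k+1}^2\le(1-h_k/2)\varphi_k^2+h_k\rho_k^2$. Since $\varphi_k\ge\rho_k$,
\[
\E_k\varphi_{k+1}\le\frac{\E_k\varphi_{k+1}^2+\varphi_k^2}{2\varphi_k}\le\Big(1-\frac{h_k}4\Big)\varphi_k+\frac{h_k\rho_k}2 .
\]
Let $M_k=\varphi_{k+1}-\E_k\varphi_{k+1}$. With $h_k=4/t_k$, the last inequality becomes
\[
t_k\varphi_{k+1}\le t_{k-1}\varphi_k+2\rho_k+t_kM_k .
\]
Sum over $k\le n$ and divide by $t_n$. We have $\varphi_1\le1+\rho_1$ and $\sum_{k\le n}t_k^{-\theta}\le2t_n^{1-\theta}$, so the stated inequality holds with $X_k=t_kM_k/t_n$. The variable $\varphi_{k+1}$ is a $1$-Lipschitz function of $w_{k+1}$, and $t_k\lambda_k=4/\gamma_k\le t_n\lambda_n$. The bounds on $X_k$ now follow from Lemma~\ref{l:fluct}.
\end{proof}

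\begin{proof}[Proof of Theorem~\ref{t:up}]
The parameters \eqref{e:sched} satisfy the assumptions of Proposition~\ref{p:rec} with $t_0=k_0$ and $\theta=1/3$, and $\sigma\sqrt{\gamma_k}=r_k$. Write $r=r_n$. The assumption on $n$ gives $k_0/t_n=(r/r_*)^3\le r$. Since $1+2r_1\le2$,
\[
\|w_{n+1}-\wb\|\le10r+\sum_{k=1}^nX_k .
\]
Apply \eqref{e:free} with
\begin{equation}\label{e:bV}
b=\lambda_n=\frac{4r}m,\qquad V=\frac{16\sigma^2}{t_n}=\frac{16r^3}m,\qquad x=12r .
\end{equation}
It gives $\PP(\sum_kX_k\ge12r)\le(er/3)^{3m}\le r^{3m}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:main}]
Put $m=\log(1/\delta)/\log(1/\varepsilon)\ge2(3q-4)$. For $n=\lceil22^3m\sigma^2/\varepsilon^3\rceil$ we have $22r_n\le\varepsilon$. If $\varepsilon^2\le r_*^3$, Theorem~\ref{t:up} applies and bounds the failure probability by $\varepsilon^{3m}\le\delta$.

Conversely, suppose that an $n$-step scheme has failure probability at most $\delta=\varepsilon^m$ on all instances. For small $\varepsilon$, Theorem~\ref{t:low} gives $J\ge m/(3q-4)\ge2$. Hence $2^{30}n\varepsilon^3/\sigma^2\ge J-1\ge m/(6q-8)$.
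\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:val}]
Write $r=r_n$ and $t=n+k_0$. Since $k_0/t\le r\le1/8$, we have $t\le2n$. At each iteration of the second phase, $\lambda_k\le1/2$ and $\gamma_k\le s_k/2$. Therefore
\[
h_k=\frac4t\,s_k^{3/4}\le\frac{s_k}4\qquad\text{and}\qquad s_{k+1}\ge\frac34s_k>0 .
\]
By concavity, $s_{k+1}^{1/4}\le s_k^{1/4}-1/t$. The phase thus has at most $t$ iterations, and $N\le3n$. The stopping rule gives $s_{N+1}<(2\gamma_n)^{4/3}=(2r^2/\sigma^2)^{4/3}$.

For $n+1\le k\le N+1$, define
\[
\psi_k=\Big(T_{s_k}(w_k)-T(\wb)+\frac{6(N+1-k)r^2}{t}\Big)^{1/2}.
\]
For $n+1\le k\le N$ we have $h_k\gamma_k\sigma^2/s_{k+1}=4r^2s_k/(ts_{k+1})\le6r^2/t$. Lemma~\ref{l:drift}(ii) gives $\E_k\psi_{k+1}^2\le\psi_k^2$, and hence $\E_k\psi_{k+1}\le\psi_k$. With $M_k=\psi_{k+1}-\E_k\psi_{k+1}$, it follows that
\[
\psi_{N+1}\le\psi_{n+1}+\sum_{k=n+1}^NM_k .
\]

For $c\ge0$, the function
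\[
w\mapsto\big(T_s(w)-T(\wb)+c\big)^{1/2}=\inf_{z\in\dom R}\Big(T(z)-T(\wb)+c+\frac{\|w-z\|^2}{2s}\Big)^{1/2}
\]
is $(2s)^{-1/2}$-Lipschitz, being an infimum of such functions. As $2s_{k+1}\ge s_k$, Lemma~\ref{l:fluct} gives
\[
|M_k|\le\lambda_ks_k^{-1/2}=\lambda_n,\qquad\E_kM_k^2\le h_k^2\sigma^2/s_k\le16\sigma^2/t^2 .
\]
So \eqref{e:free} applies again with the values \eqref{e:bV}, and $\sum_kM_k\le12r$ with probability at least $1-r^{3m}$. By Theorem~\ref{t:up}, with probability at least $1-r^{3m}$,
\[
\psi_{n+1}^2\le\tfrac12\|w_{n+1}-\wb\|^2+6r^2\le248r^2\le(16r)^2 .
\]
When both events occur, $\psi_{N+1}\le28r$, that is, $T_{s_{N+1}}(w_{N+1})-T(\wb)\le784r^2$.

Finally, for $w,z\in\dom R$,
\[
T(w)\le T(z)+\Lambda\|w-z\|\le T(z)+\frac{\|w-z\|^2}{2s}+\frac{\Lambda^2s}2 .
\]
Thus $T\le T_s+\Lambda^2s/2$ on $\dom R$. The bound on $s_{N+1}$ completes the proof.
\end{proof}

\subsection{Higher moments}

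\begin{proof}[Proof of Theorem~\ref{t:mom}]
The definition of $\theta$ is equivalent to
\begin{equation}\label{e:theta}
1-p+2\theta(p-q)=-\theta p .
\end{equation}
For the upper bound, apply Proposition~\ref{p:rec} with $g=4$ and $t_0=k_1$. The two deterministic terms are $O(n^{-\theta})$. Since $p\ge q$, we have $\E|X_k|^p\le\lambda_n^{p-q}(8\sigma/t_n)^q$. By \eqref{e:ros} and \eqref{e:theta},
\[
\E\Big|\sum_{k=1}^nX_k\Big|^p=O\big(n^{-p/2}+n^{1-q+(2\theta-1)(p-q)}\big)=O(n^{-\theta p}).
\]

For the lower bound, let $n$ be large and apply Proposition~\ref{p:bias} with $a=n^{-\theta}$. Case (a) gives the claim directly. In case (b), use Example~\ref{ex:seg} with $A=\sigma^2n^{2\theta}$. For $k\in S$, let $E_k$ be the event that $\xi_k=-A$ and $\xi_i=0$ for all other $i\le n$. These events are disjoint. As $2\theta q>1$, we have $n\pi_A\to0$, so $\PP(E_k)\ge\pi_A/2$ for large $n$.

Since $\gamma_kA\le1$, on $E_k$ each run ends at $A\eta_kP_k$, and so $\wh\ge Ac_k/2$. By H\"older's inequality and (b),
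\[
\E|\wh|^p\ge\frac{\pi_A}2\Big(\frac A2\Big)^p\sum_{k\in S}c_k^p\ge\frac{\sigma^q}{4\cdot16^p}\,A^{p-q}\,n^{1-p}.
\]
By \eqref{e:theta}, the right-hand side is a positive constant times $n^{-\theta p}$.
\end{proof}

\section{Conclusion}

On strongly convex problems with bounded domain and a finite number of noise moments, the $O(1/n)$ mean square bound for SPG does not carry over to all polynomial confidence levels. With deterministic parameters, the optimal squared error at confidence $1-n^{-K}$, $K>q$, is of order $n^{-2/3}$. A vanishing relaxation attains it without averaging. For Lipschitz objectives, relaxation also gives a worst-case rate for the objective values that the unrelaxed method cannot reach.

Our hard instances depend on the scheme and on the horizon, and we do not claim that one instance is hard for all $n$. We have not treated noise with infinite variance or parameters chosen from the observed gradients, and Corollary~\ref{c:main} does not cover $\delta>(\varepsilon/D)^{6q-8}$.

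\appendix
\section{Proofs of auxiliary results}\label{s:app}

We drop the index $k$ from $w_k,y_k,\xi_k,\gamma_k,\lambda_k,h_k$ and write $w^+=w_{k+1}$. Condition~\ref{cond} implies $\E_k\|\xi\|^2\le\sigma^2$.

\begin{proof}[Proof of Lemma~\ref{l:drift}]
Let $z\in\dom R$. We have $(w-y)/\gamma-\nabla L(w)-\xi\in\partial R(y)$. By convexity and smoothness, $L(y)-L(z)\le\scal{\nabla L(w)}{y-z}+\frac\beta2\|y-w\|^2$. As $\gamma\beta\le1/2$, these two facts give
\[
2\gamma\big(T(y)-T(z)\big)\le2\scal{w-y}{y-z}-2\gamma\scal{\xi}{y-z}+\tfrac12\|y-w\|^2 .
\]
Now $2\scal{w-y}{y-z}=\|w-z\|^2-\|y-z\|^2-\|y-w\|^2$ and $-2\gamma\scal\xi{y-w}\le2\gamma^2\|\xi\|^2+\frac12\|y-w\|^2$. Therefore
\begin{equation}\label{e:three}
\|y-z\|^2\le\|w-z\|^2-2\gamma\big(T(y)-T(z)\big)-2\gamma\scal\xi{w-z}+2\gamma^2\|\xi\|^2 .
\end{equation}
We also use the identity
\begin{equation}\label{e:cvx}
\|w^+-z\|^2=(1-\lambda)\|w-z\|^2+\lambda\|y-z\|^2-\lambda(1-\lambda)\|y-w\|^2 .
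\end{equation}

(i): Take $z=\wb$ in \eqref{e:three} and use $T(y)-T(\wb)\ge\frac12\|y-\wb\|^2$. This gives
\[
(1+\gamma)\,\E_k\|y-\wb\|^2\le\|w-\wb\|^2+2\gamma^2\sigma^2 .
\]
Since $\gamma\le1$, we have $1/(1+\gamma)\le1-\gamma/2$. The claim follows from \eqref{e:cvx}.

(ii): Take $z=\prox_{sT}(w)$, which is $\mathcal F_k$-measurable. Since $(w-z)/s\in\partial T(z)$,
\[
T(y)-T(z)\ge\frac{\scal{w-z}{y-z}}s\ge\frac{\|w-z\|^2-\|y-w\|^2}{2s}.
\]
Inserting this in \eqref{e:three} gives
\[
\E_k\|y-z\|^2\le\Big(1-\frac\gamma s\Big)\|w-z\|^2+\frac\gamma s\,\E_k\|y-w\|^2+2\gamma^2\sigma^2 .
\]
As $\gamma/s\le1/2\le1-\lambda$, identity \eqref{e:cvx} yields $\E_k\|w^+-z\|^2\le(1-h/s)\|w-z\|^2+2h\gamma\sigma^2$. Hence
\[
\E_kT_{s-h}(w^+)\le T(z)+\frac{\E_k\|w^+-z\|^2}{2(s-h)}\le T_s(w)+\frac{h\gamma\sigma^2}{s-h}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:fluct}]
Given $\mathcal F_k$, the function $F(x)=\Psi((1-\lambda)w+\lambda x)$ is fixed and $\ell\lambda$-Lipschitz, and $\Psi(w^+)=F(y)$. The point $y$ lies in $\dom R$, which has diameter at most $1$. So $F(y)$ and $\E_kF(y)$ lie in a common interval of length at most $\ell\lambda$, which proves the first bound.

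Let $y^0=\prox_{\gamma R}(w-\gamma\nabla L(w))$ and $Y=F(y)-F(y^0)$. The proximity operator is nonexpansive, so $|Y|\le\ell h\|\xi\|$. Since $y^0$ is $\mathcal F_k$-measurable, $M=Y-\E_kY$. Thus $\E_kM^2\le\E_kY^2$ and $\E_k|M|^q\le2^q\E_k|Y|^q$, and the other two bounds follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Cat} O.~Catoni, \emph{Challenging the empirical mean and empirical variance: a deviation study}, Ann. Inst. Henri Poincar\'e Probab. Stat., 48 (2012), pp.~1148--1185.

\bibitem{CR} L.~Condat and P.~Richt\'arik, \emph{Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent}, arXiv:2611.32428, 2026.

\bibitem{DDXZ} D.~Davis, D.~Drusvyatskiy, L.~Xiao, and J.~Zhang, \emph{From low probability to high confidence in stochastic convex optimization}, J. Mach. Learn. Res., 22 (2021).

\bibitem{DS} J.~Duchi and Y.~Singer, \emph{Efficient online and batch learning using forward backward splitting}, J. Mach. Learn. Res., 10 (2009), pp.~2899--2934.

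\bibitem{FHL} I.~Fatkhullin, F.~H\"ubler, and G.~Lan, \emph{Can SGD handle heavy-tailed noise?}, arXiv:2508.04860, version of September 2026.

\bibitem{Fre} D.~A. Freedman, \emph{On tail probabilities for martingales}, Ann. Probab., 3 (1975), pp.~100--118.

\bibitem{Gor} E.~Gorbunov et al., \emph{High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise}, in Proc. ICML, 2024.

\bibitem{HH} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}, Academic Press, 1980.

\bibitem{HLR} N.~J.~A. Harvey, C.~Liaw, and S.~Randhawa, \emph{Simple and optimal high-probability bounds for strongly-convex stochastic gradient descent}, arXiv:1909.00843, 2019.

\bibitem{LLRW} J.~Li, Z.~Lou, S.~Richter, and W.~B. Wu, \emph{Stochastic gradient descent: a nonlinear time series perspective}, arXiv:2610.20894, 2026.

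\bibitem{Liu} Z.~Liu, \emph{Online convex optimization with heavy tails: old algorithms, new regrets, and applications}, arXiv:2508.07473, 2025.

\bibitem{NNTJ} A.~V. Nazin, A.~S. Nemirovsky, A.~B. Tsybakov, and A.~B. Juditsky, \emph{Algorithms of robust stochastic optimization based on mirror descent method}, Autom. Remote Control, 80 (2019), pp.~1607--1627.

\bibitem{RVV} L.~Rosasco, S.~Villa, and B.~C. V\~u, \emph{Convergence of stochastic proximal gradient algorithm}, arXiv:1403.5074, 2014.

\bibitem{Sad} A.~Sadiev et al., \emph{High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance}, in Proc. ICML, 2023.

\bibitem{Suv} A.~Suvorikova et al., \emph{Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise}, arXiv:2609.32962, 2026.

\end{thebibliography}

\end{document}
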